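\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[mathscr]{euscript}

\newcommand{\F}{\mathscr{F}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\Reg}{\mathscr{R}}
\newcommand{\Lang}[1]{\mathcal{L}(#1)}
\newcommand{\reach}[2]{\mathcal{V}_{#1}(#2)}
\newcommand{\outs}[2]{\mathcal{C}(#1,#2)}
\newcommand{\ob}[1]{\mathsf{#1}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{One marker fewer can cost exponentially many states in combinatorial filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{One marker fewer can cost exponentially many states}
\institute{}
\maketitle

\begin{abstract}
A nondeterministic combinatorial filter can be run incrementally by keeping a
marker on every state that the observations so far reach. Zhang and Shell
proposed running string single-output filters in this way, and showed that such
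a filter can be one state smaller than every deterministic alternative. We ask
how the compression depends on the number of markers. We construct string
single-output filters, with two observations and two outputs, that have $n$
states and use $k=\Theta(n)$ markers, although every output simulator using at
most $k-1$ markers has $2^{\Omega(n)}$ states. Thus, up to the constant in the
exponent, giving up one marker can cost as much as determinization. This effect
requires tracings that merge. For unambiguous filters, with $j\le k$ fixed and
the alphabet unrestricted, we show that passing from $k$ markers to $j$ costs
$\Theta(n^{k-j+1})$ states in the worst case.
\end{abstract}

\section{Introduction}

The subset construction of Rabin and Scott~\cite{rabin} gives two ways to execute
a nondeterministic machine. One may compute all the subsets in advance and pay in
states. Or one may compute the current subset as the input arrives, and pay for
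each state that is active. A designer with limited resources would like to be
able to choose a point between these two.

The choice arises for combinatorial filters, the finite transition systems used
in robotics to encode estimators and feedback plans~\cite{tovar,okane}. Zhang and
Shell~\cite{commit} observed that a robot cannot take back an action, and so
introduced the \emph{string single-output} filters, in which all tracings of a
string agree on the output. To run one without storing the input, they place
\emph{markers} on the reached states and advance them along all matching edges.
They bound the number of markers by the size of the filter. Their main example
uses two markers and needs $22$ states where a deterministic filter needs~$23$.

Much larger savings are known when markers are not counted. Zhang and Shell had
earlier found a superpolynomial gap between nondeterministic and deterministic
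filters~\cite{nondet}. For the closely related self-verifying automata, and
automata with `don't care' strings, determinization costs $\Theta(3^{n/3})$
states~\cite{jiraskova,moreira}. Such results say little about a controller that
has almost enough markers. A filter with $n$ states and $k$ markers determinizes
to at most $n^k$ states, so arguing through determinization gives a lower bound of
about $n^{k/(k-1)}$, at best, for $k-1$ markers.

Automata theory has several other measures of limited nondeterminism.
Branching~\cite{goldstine} counts the choices along a computation. Tree
width~\cite{palioudakis} and ambiguity~\cite{leung,hromkovic} count
computations, and lowering ambiguity can cost exponentially many states. Markers
behave differently, since any number of tracings that arrive at one state share a
marker. The closest measure is the \emph{width} of Kuperberg and
Majumdar~\cite{kuperberg}, which also counts simultaneous states but lets a
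strategy discard some of them. Lowering that width by one has at most quadratic
cost (Section~\ref{sec:prune}). We know of no earlier superpolynomial lower bound
for removing one marker, for filters or for automata.

This paper proves an exponential one. There are string single-output filters with
$n$ states and $k=\Theta(n)$ markers for which every output simulator with at
most $k-1$ markers has $2^{\Omega(n)}$ states (Theorem~\ref{thm:main}). The
simulator may enlarge the language and need not be string single-output. Two
observations and two outputs suffice, and neither number can be lowered. The
compression that output commitment permits can therefore be exponential and yet
depend on the last marker.

Sections~\ref{sec:defs} and~\ref{sec:examples} set up the problem, and
Section~\ref{sec:main} proves the lower bound. Section~\ref{sec:diff} treats
unambiguous filters, a class that contains the example of~\cite{commit}. There
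the trade-off is gradual: for fixed $j\le k$ and unrestricted alphabets, going
from $k$ markers to $j$ costs $\Theta(n^{k-j+1})$ states in the worst case
(Theorem~\ref{thm:unamb}).

\section{Basic definitions}\label{sec:defs}

We use the model of~\cite{saberifar,commit}.

\begin{definition}[filter]
A \emph{filter} is a tuple $\F=(V,V_0,Y,\tau,C,c)$. It has a finite set $V=V(\F)$
of states, a nonempty set $V_0\subseteq V$ of initial states, a finite alphabet
$Y$ of observations, and a set $C$ of outputs. The set $\tau(v,v')\subseteq Y$
lists the observations that label an edge from $v$ to $v'$. Each state $v$ has a
nonempty set $c(v)\subseteq C$ of outputs.
\end{definition}

A string $s\in Y^*$ \emph{leads} $v$ to $v'$ if some walk from $v$ to $v'$ has
label $s$. A \emph{tracing} is a walk from an initial state. We write
$\reach{\F}{s}$ for the set of states at which tracings of $s$ end, and say that
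$s$ \emph{reaches} them. The \emph{language} $\Lang{\F}$ consists of the strings
that reach some state, and $\outs{\F}{s}$ is the union of $c(v)$ over
$v\in\reach{\F}{s}$. A filter is \emph{deterministic} if it has one initial state
and each state has at most one outgoing edge for each observation.

\begin{definition}[output simulation~\cite{okane,commit}]
A filter $\G$ \emph{output simulates} $\F$ if $\Lang{\F}\subseteq\Lang{\G}$ and
$\outs{\G}{s}\subseteq\outs{\F}{s}$ for all $s\in\Lang{\F}$.
\end{definition}

\begin{definition}[string single-output~\cite{commit}]
A filter $\F$ is \emph{string single-output} if $|\outs{\F}{s}|=1$ for all
$s\in\Lang{\F}$.
\end{definition}

\section{Two examples leading to the marker number}\label{sec:examples}

In the $22$-state filter of~\cite{commit}, each of seven initial observations
reaches two gray states. The two states continue on disjoint sets of
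observations, so at most one marker survives the next step. No string reaches
three states. This is the quantity we study.

\begin{definition}[marker number]
A filter $\F$ \emph{uses} $|\reach{\F}{s}|$ markers on the string $s$. Its
\emph{marker number} is the maximum of this quantity over all strings.
\end{definition}

If $\F$ has $n$ states and marker number $k$, the subset construction gives a
deterministic filter with the same language and outputs and at most
\begin{equation}\label{eq:subset}
 \sum_{i=1}^{k}\binom{n}{i}\le\min\{n^k,2^n\}
\end{equation}
states. So two markers never save more than a square root.

Our second example shows what $k$ markers can do. For $m\ge2$, the \emph{register
filter} $\Reg_{k,m}$ has states $(i,x)$ for $i\in[k]=\{1,\dots,k\}$ and
$x\in\Z_m$, read as `register $i$ holds $x$'. These have output $0$, and the
states $(i,0)$ are initial. There are also two leaves, with outputs $0$ and $1$.
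Observations are of two kinds.
\begin{itemize}
\item An \emph{update} is a pair $(\varphi,\delta)$ with $\varphi:[k]\to[k]$ and
$\delta\in\Z_m^k$. It labels the edges $(\varphi(i),x)\to(i,x+\delta_i)$.
\item The \emph{test} of register $i$ for value $x$ leads $(i,x)$ to the leaf
with output $1$, and every $(i,x')$ with $x'\ne x$ to the other leaf.
\end{itemize}
A string of updates reaches exactly one state per register. Hence $\Reg_{k,m}$ is
string single-output, with $km+2$ states and marker number $k$. A deterministic
simulator must distinguish all $m^k$ contents of the registers.

The examples suggest treating markers as a budget in minimization.

\medskip\noindent
\fbox{\parbox{0.96\linewidth}{\small
\textbf{Problem: Marker-Bounded Filter Minimization}\\[2pt]
\emph{Input:} A filter $\F$ and an integer $j\ge1$.\\
\emph{Output:} A smallest filter that output simulates $\F$ and has marker
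number at most~$j$.}}
\medskip

One might expect that a marker can always be saved by letting one state stand for
a pair of states, at a cost of about $n^2$. This works for both examples. It runs
into difficulty when tracings merge. Two markers that arrive at one state become
one marker, but markers on two overlapping pairs remain two. We show next that no
construction avoids this difficulty.

\section{The cost of giving up one marker}\label{sec:main}

Fix an integer $t\ge1$, and put
\[
 \ell=12t,\qquad w=12t,\qquad r=16w=192t,\qquad k=768t .
\]
We build a filter $\F_t$ with $O(t)$ states, $15$ observations and marker number
$k$. The constants have not been optimized.

Here is the plan. The filter has $k$ one-bit \emph{cells} and $r$ \emph{writers},
and each writer fills its own subset of the cells. When all writers are active,
their tracings merge and leave one marker on each cell. We force a small simulator
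to keep, for each writer, states that answer for that writer's cells and for no
others. The subsets overlap so irregularly that this takes $k$ states, unless
some state stores many bits.

The obstacle is that a simulator could notice that all writers are active. It
could also pretend that they are, since it may enlarge the language. We prevent
this by giving each writer a \emph{rival} that writes the opposite bits in the
remaining cells. To keep $\F_t$ string single-output, a rival must never be
active together with a different writer. The first gadget enforces such
exclusions in a way that small filters cannot follow.

To verify commitment we use a symmetric, irreflexive relation of \emph{conflict}
between states. An observation is \emph{safe} if, whenever it labels edges
$v\to v'$ and $o\to o'$ with $v'$ and $o'$ in conflict, $v$ and $o$ are also in
conflict. A safe observation takes conflict-free sets to conflict-free sets.

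\subsection{A duel that small filters cannot follow}

The duel has a $p$-side and a $q$-side, and each of its $6\ell+4$ states has a
\emph{height}. The $p$-side has states $p,\hat p$ of height $0$ and
$A_h,A'_h,A''_h$ of height $h$, for $1\le h\le\ell$. The $q$-side likewise has
$q,\hat q$ and $B_h,B'_h,B''_h$. The states of positive height act as a stack.

There are seven \emph{duel observations}. Each labels the edges listed below. It
also \emph{carries} the states described in the last column: these keep their
names and change height as indicated. The duel has no other edges.

\begin{center}\small
\renewcommand{\arraystretch}{1.15}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{c|l|l|l}
 & $p$-side & $q$-side & carried heights\\ \hline
$\ob P$ & $p\to\hat p$ & & $h\ge1$, unchanged\\
$\ob Q$ & & $q\to\hat q$ & $h\ge1$, unchanged\\
$\g_0$ & $p\to p$,\ \ $p\to A_1$ & $q\to q$,\ \ $q\to B'_1$ & $1\le h<\ell$, up by one\\
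$\g_1$ & $\hat p\to A_1$,\ \ $A_1\to p$ & $\hat q\to B''_1$,\ \ $B'_1\to q$ & $h\ge2$, unchanged\\
$\g_2$ & $\hat p\to A'_1$,\ \ $A_1\to p$ & $\hat q\to q$,\ \ $B''_1\to B_1$ & $h\ge2$, unchanged\\
$\g_3$ & $\hat p\to A''_1$,\ \ $A'_1\to p$ & $\hat q\to B_1$,\ \ $B_1\to q$ & $h\ge2$, unchanged\\
$\g_4$ & $\hat p\to\hat p$,\ \ $A''_1\to\hat p$ & $\hat q\to\hat q$,\ \ $B_1\to\hat q$ & $h\ge2$, down by one
\end{tabular}
\end{center}

The conflicts within the duel are as follows.
\begin{description}
\item[(C1)] The pairs $\{\hat p,\hat q\}$, $\{A_h,B''_h\}$ and $\{A''_h,B_h\}$
are conflicts.
\item[(C2)] $B_h$ conflicts with every $p$-side state of height less than $h$.
Both $A'_h$ and $A''_h$ conflict with every $q$-side state of height less than $h$.
\end{description}

\begin{lemma}[duel observations are safe]\label{lem:safe}
Within the duel, all seven observations are safe.
\end{lemma}
\begin{proof}
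Take two edges with the same label whose targets conflict. If both edges carry,
the two heights change equally, so the sources conflict. Suppose exactly one
carries. Its source is higher than the other source, and its target is higher than
the other target. The conflict is then of type (C2), which depends only on the
name of the higher state and the side of the lower one. Edges preserve sides, so
the sources conflict.

It remains to consider two listed edges. For $\ob P$, $\ob Q$ and $\g_0$ no two
listed targets conflict. All the other cases appear below, and each pair of sources
is a conflict.
\begin{center}\small
\renewcommand{\arraystretch}{1.15}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{c|l|l}
 & conflicting targets & their sources\\ \hline
$\g_1$ & $\{A_1,B''_1\}$ & $\{\hat p,\hat q\}$\\
$\g_2$ & $\{A'_1,q\}$; $\{p,B_1\}$ & $\{\hat p,\hat q\}$; $\{A_1,B''_1\}$\\
$\g_3$ & $\{A''_1,B_1\}$; $\{A''_1,q\}$; $\{p,B_1\}$ & $\{\hat p,\hat q\}$; $\{\hat p,B_1\}$; $\{A'_1,\hat q\}$\\
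$\g_4$ & $\{\hat p,\hat q\}$ & one of $\hat p,A''_1$ with one of $\hat q,B_1$
\end{tabular}
\end{center}
This covers every pair of edges.\qed
\end{proof}

A string of duel observations \emph{passes $p$} if it leads $p$ to $\hat p$, and
\emph{passes $q$} if it leads $q$ to $\hat q$. By Lemma~\ref{lem:safe}, no string
does both.

The \emph{depth} of a position in such a string is the number of $\g_0$'s before
it minus the number of $\g_4$'s before it. The string is \emph{$d$-nested} if all
depths lie in $\{0,\dots,d-1\}$, the final depth is $0$, and $\g_1,\dots,\g_4$ are
read only at positive depth. An $\ell$-nested string leads every state of height
$1$ back to itself: the state is carried throughout, and its height is always one
more than the depth.

Let $X,X_1,\dots,X_4$ be $\ell$-nested. The following table gives four routes
through $\g_0X_1\g_1X_2\g_2X_3\g_3X_4\g_4$. During each $X_i$, a route either waits
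at the state shown or requires $X_i$ to pass it.
\begin{center}\small
\renewcommand{\arraystretch}{1.15}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{l|cccc}
 & $X_1$ & $X_2$ & $X_3$ & $X_4$\\ \hline
from $p$ to $\hat p$ & pass $p$ & $A_1$ & pass $p$ & $A''_1$\\
from $p$ to $\hat p$ & $A_1$ & pass $p$ & $A'_1$ & pass $p$\\
from $q$ to $\hat q$ & pass $q$ & $B''_1$ & $B_1$ & pass $q$\\
from $q$ to $\hat q$ & $B'_1$ & pass $q$ & pass $q$ & $B_1$
\end{tabular}
\end{center}
This is the familiar arrangement in which each row of a $2\times2$ array meets
each column. Reusing the waiting states $A_1$ and $B_1$ also creates two shortcuts.
\begin{description}
\item[(S1)] $\g_0X\g_2X_3\g_3X_4\g_4$ passes $p$ if $X_3$ does. Wait at $A_1$
during $X$, then finish as in the first route.
\item[(S2)] $\g_0X_1\g_1X_2\g_2X\g_4$ passes $q$ if $X_1$ does. Begin as in the
third route, then wait at $B_1$ during $X$.
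\end{description}

For $i,j\ge1$ define $W_{i,0}=\ob Q$, $W_{0,j}=\ob P$, and
\[
 W_{i,j}=\g_0\,W_{i,j-1}\,\g_1\,W_{i,j-1}\,\g_2\,W_{i-1,j}\,\g_3\,W_{i-1,j}\,\g_4 .
\]
By induction, $W_{i,j}$ is $(i+j)$-nested.

Now consider a walk with a nested label in an arbitrary edge-labeled directed
graph. Its \emph{spread} is the number of distinct pairs (vertex, depth) along it.
To \emph{reroute} the walk is to replace it by a walk with the same two endpoints,
possibly with a different label.

\begin{lemma}[either side can win]\label{lem:reroute}
Let $i,j\ge0$ and $1\le i+j\le\ell$, and take a walk labeled $W_{i,j}$ in any graph.
\begin{enumerate}
\item[(a)] If its spread is less than $2^i$, it can be rerouted so that its label
is $(i+j)$-nested and passes $q$.
\item[(b)] If its spread is less than $2^j$, it can be rerouted so that its label
is $(i+j)$-nested and passes $p$.
\end{enumerate}
\end{lemma}
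\begin{proof}
We use induction on $i+j$. If $j=0$, the label $\ob Q$ already passes $q$, and
(b) is vacuous because every spread is at least $1$. The case $i=0$ is symmetric.
For $i,j\ge1$, let $\pi_1,\dots,\pi_4$ be the subwalks on the four recursive
factors. Depths within each of them are one less than in the whole walk.

(a) By induction, reroute $\pi_1$ and $\pi_2$ to pass $q$. Suppose that $\pi_3$ and
$\pi_4$ have a pair (vertex, depth) in common. Follow $\pi_3$ up to that pair, and
continue along $\pi_4$ from it. The spliced subwalk has an $(i+j-1)$-nested label
$X$, and the whole label passes $q$ by (S2). If there is no common pair, the
spreads of $\pi_3$ and $\pi_4$ sum to less than $2^i$. One of them is then less
than $2^{i-1}$, and by induction that subwalk can be rerouted to pass $q$. The
third or the fourth route is now available.

(b) Reroute $\pi_3$ and $\pi_4$ to pass $p$. If $\pi_1$ and $\pi_2$ have a common
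pair, splice them and apply (S1). Otherwise one of them has spread less than
$2^{j-1}$ and can be rerouted to pass $p$. The first or the second route is then
available.

In every case the inner factors are $(i+j-1)$-nested, so the new label is
$(i+j)$-nested.\qed
\end{proof}

Put $W=W_{6t,6t}$, which is $\ell$-nested. In a graph with fewer than $4^t$
vertices, a walk labeled $W$ has spread less than $12t\cdot4^t\le2^{6t}$. This
gives the form of the lemma that we need.

\begin{corollary}\label{cor:reroute}
In a graph with fewer than $4^t$ vertices, every walk labeled $W$ can be rerouted
to pass $p$, and can also be rerouted to pass $q$.
\end{corollary}

\subsection{The filter}

Writers are indexed by $\Z_r$ and cells by $\Z_k$. We first choose the set
$I_\gamma$ of writers for each cell $\gamma$.

\begin{lemma}[irregular overlaps]\label{lem:sets}
There are sets $I_\gamma\subseteq\Z_r$, for $\gamma\in\Z_k$, each of size $w$,
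such that
\[
 |\Gamma|\cdot\Bigl|\bigcap_{\gamma\in\Gamma}I_\gamma\Bigr|\le w
 \qquad\text{whenever }\Gamma\subseteq\Z_k\text{ and }1\le|\Gamma|\le t .
\]
\end{lemma}
\begin{proof}
Divide $\Z_r$ into $w$ blocks of size $16$. Let each $I_\gamma$ take one element
from each block, uniformly and independently. The inequality holds when
$|\Gamma|=1$. If it fails for a set $\Gamma$ of size $y\ge2$, the $y$ sets make the
same choice in each of some $z>w/y$ blocks. For a given $\Gamma$ and given blocks,
this has probability $16^{-(y-1)z}\le16^{-yz/2}<4^{-w}$. There are at most $2^w$
sets of blocks, and at most $(3k/t)^t=2304^t<2^w$ sets $\Gamma$. So the probability
of any failure is less than~$1$.\qed
\end{proof}

The filter $\F_t$ contains the duel and the following states:
\begin{itemize}
\item a source $\sigma$;
\item for each $i\in\Z_r$, a writer $a_i$, a copy $b_i$ that records a duel won by
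that writer, and a rival $d_i$, where \emph{$a_0$ is the duel state $p$};
\item cell states $(\gamma,\beta)$ for $\gamma\in\Z_k$ and $\beta\in\{0,1\}$;
\item two leaves $\lambda_0$ and $\lambda_1$.
\end{itemize}
The initial states are $\sigma$ and all the $a_i$. The output of $\lambda_1$ is
$1$, and every other state has output $0$. We say that a state \emph{stays} under
an observation if it has a loop with that label. Under each duel observation,
$\sigma$, all $b_i$, all $d_i$, and all $a_i$ with $i\ne0$ stay. Eight further
observations label exactly the following edges.

\begin{center}\small
\renewcommand{\arraystretch}{1.15}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{l|l}
$\ob{open}$ & $\sigma\to q$;\quad $\sigma$ and all $a_i,d_i$ stay\\
$\ob{turn}$ & $a_i\to a_{i-1}$,\ \ $b_i\to b_{i-1}$,\ \ $d_i\to d_{i-1}$;\quad $\sigma$ and $q$ stay\\
$\ob{score}$ & $\hat p\to b_0$,\ \ $\hat q\to q$;\quad $\sigma$ and all $a_i,b_i,d_i$ stay\\
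$\ob{close}$ & $q\to d_0$,\ \ $b_i\to a_i$;\quad $\sigma$, $a_0$ and all $d_i$ stay\\ \hline
$\ob{write}$ & $a_i\to(\gamma,0)$ if $i\in I_\gamma$;\quad $d_i\to(\gamma,1)$ if $i\notin I_\gamma$\\
$\ob{shift}$ & $(\gamma,\beta)\to(\gamma-1,\beta)$\\
$\ob{flip}$ & $(0,\beta)\to(0,1-\beta)$;\quad all other cell states stay\\
$\ob{ask}$ & $(0,\beta)\to\lambda_\beta$
\end{tabular}
\end{center}

\begin{lemma}[$\F_t$ is committed]\label{lem:sso}
The filter $\F_t$ is string single-output. It has $2184t+6$ states and marker
number $k$.
\end{lemma}
\begin{proof}
Add the following conflicts to (C1) and (C2).
\begin{description}
\item[(C3)] $d_i$ conflicts with $a_j$ and $b_j$ whenever $i\ne j$.
\item[(C4)] For $i\ne0$, $d_i$ conflicts with every $p$-side state. Every $b_i$
conflicts with every $q$-side state.
\item[(C5)] $(\gamma,0)$ conflicts with $(\gamma,1)$, and $\lambda_1$ conflicts
with every other state.
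\end{description}
Rules (C3) and (C4) agree on the state $a_0=p$. We check that all observations are
safe.

For duel observations this follows from Lemma~\ref{lem:safe}, since they preserve
sides and have only loops outside the duel. It is immediate for $\ob{open}$,
$\ob{turn}$, $\ob{shift}$, $\ob{flip}$ and $\ob{ask}$.

For $\ob{score}$, only the edges $\hat p\to b_0$ and $\hat q\to q$ need attention.
Among the targets, $b_0$ conflicts with $q$ and with the $d_i$ for $i\ne0$, and
$\hat p$ conflicts with the sources of these. The target $q$ conflicts with the
$b_i$, and $\hat q$ conflicts with all their sources.

For $\ob{close}$, conflicting targets have the form $d_i,a_j$ with $i\ne j$. If the
source of $d_i$ is $d_i$, then (C3) applies. If it is $q$, then $i=0$ and $j\ne0$.
So the source of $a_j$ is $b_j$, which conflicts with $q$.

For $\ob{write}$, the sources of $(\gamma,0)$ and $(\gamma,1)$ are some $a_j$ with
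$j\in I_\gamma$ and some $d_i$ with $i\notin I_\gamma$. They conflict because
$i\ne j$.

The initial set is conflict-free, so every reached set is. In particular
$\lambda_1$ is only ever reached alone, and $\F_t$ is string single-output.

There are $2k$ cell states, two leaves, and $6\ell+4+3r=648t+4\le k$ other states.
Every reached set lies within one of these three groups. A conflict-free set of
cell states has at most $k$ members, and the string $\ob{write}$ reaches exactly
$k$.\qed
\end{proof}

\subsection{Forcing tracings to coexist}

Call a string \emph{neutral} if, in $\F_t$, it leads each of the states $\sigma$,
$a_j$ and $d_j$ ($j\in\Z_r$) to itself. The empty string is neutral, and so is a
concatenation of neutral strings. For $0\le i<r$ put
\[
 z_i=\ob{turn}^{\,i}\;\ob{open}\;\ob{turn}\;
     (W\;\ob{score}\;\ob{turn})^{r-1}\;\ob{close}\;\ob{turn}^{\,r-i}.
\]
In this string the source sends out a challenger, which duels every writer except
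writer $i$. A \emph{variant} of $z_i$ is obtained by replacing each copy of $W$ by
some string of duel observations. The replacements may differ, and $z_i$ counts
as one of its own variants.

At the start of the $m$th replacement, the indices have been turned $i+m$ times.
So it is writer $i+m$ that stands at $a_0=p$, and writer $i$ is back at $a_0$ when
$\ob{close}$ is read. There are $2r$ turns in all. The tables now give three facts.
\begin{description}
\item[(V1)] Every variant leads $\sigma$, $a_i$ and each $d_j$ to itself.
\item[(V2)] If all replacements pass $p$, the variant is neutral.
\item[(V3)] If all replacements pass $q$, the variant leads $\sigma$ to $d_i$.
\end{description}

Corollary~\ref{cor:reroute} changes one walk at a time, and different walks may
receive different labels. To count markers we need many walks with the same label.
The next lemma supplies them. It uses two standard devices for finite semigroups:
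choosing a minimal idempotent, and factoring an idempotent relation through its
loops. Both appear, for instance, in the lower bound of~\cite{openai} for two-way
automata.

\begin{lemma}[one string for all writers]\label{lem:coexist}
Let $\G$ be any filter with fewer than $2^t$ states. There are a neutral string $u$
and strings $u_0,\dots,u_{r-1}$ such that, for each $i$:
\begin{enumerate}
\item[(a)] $u_i$ reaches $a_i$ in $\F_t$;
\item[(b)] each state in $\reach{\G}{u_i}$ is also reached in $\G$ by some string
that reaches $d_i$ in $\F_t$;
\item[(c)] $\reach{\G}{u_i}\subseteq\reach{\G}{u}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\rho(s)$ be the set of pairs $(v,v')$ such that $s$ leads $v$ to $v'$ in $\G$.
Then $\rho(ss')=\rho(s)\rho(s')$, with relations composed from left to right. The
relations of neutral strings form a finite monoid $M$. Choose an idempotent $E\in M$
that minimizes $|EME|$, and a neutral string $u$ with $\rho(u)=E$.

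The only idempotent in $EME$ is $E$. Indeed, if $E'$ is one, then
$E'ME'\subseteq EME$, and minimality gives equality. Hence $E\in E'ME'$, so
$E=E'EE'=E'$. Every element of a finite semigroup has an idempotent positive power.
Therefore
\begin{equation}\label{eq:power}
 \text{every element of $EME$ has a positive power equal to $E$.}
\end{equation}

Fix $i$. Choose $N\ge1$ so that $u_i=(u\,z_i\,u)^N$ has an idempotent relation
$T=\rho(u_i)$. Part (a) follows from (V1).

For (b), take a tracing of $u_i$ in $\G$. Use Corollary~\ref{cor:reroute} to reroute
every copy of $W$ in the first $z_i$ so that it passes $q$. The tracing ends where it
did before. By (V3) and (V1), its new label reaches $d_i$ in $\F_t$.

For (c), we first show that \emph{any two pairs in $T$ belong to a common member of
$EME$}. Take walks labeled $u_i$ that witness the two pairs. Together they form one
walk in the product graph of $\G$ with itself, which has fewer than $4^t$ vertices.
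In that graph, reroute every copy of $W$ in each of the $N$ factors $z_i$ so that it
passes $p$. The new label $s$ witnesses both pairs. By (V2) it has the form $us'u$
with $s'$ neutral, so $\rho(s)\in EME$.

Now let $(v,v')\in T$. Since $T$ equals all its positive powers, there are
arbitrarily long chains of $T$-pairs from $v$ to $v'$. A long chain repeats an
interior state $o$, and then $(v,o)$, $(o,o)$ and $(o,v')$ all lie in $T$. Some
member of $EME$ contains both $(v,o)$ and $(o,o)$. All its positive powers contain
$(v,o)$, so $(v,o)\in E$ by~\eqref{eq:power}. The same argument applied to $(o,o)$
and $(o,v')$ gives $(o,v')\in E$. Thus $(v,v')\in EE=E$. We have shown that
$\rho(u_i)\subseteq\rho(u)$, which implies~(c).\qed
\end{proof}

\subsection{Counting the markers}

The last step is a rectangle-covering count, of the kind used in communication
complexity~\cite{kushilevitz}.

\begin{lemma}[small simulators need $k$ markers]\label{lem:count}
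If $\G$ output simulates $\F_t$ and has fewer than $2^t$ states, then $\G$ uses at
least $k$ markers on some string in $\Lang{\F_t}$.
\end{lemma}
\begin{proof}
For $0\le\gamma<k$, let $\ob{ask}_\gamma=\ob{shift}^\gamma\,\ob{ask}$. This string
leads $(\gamma,\beta)$ to $\lambda_\beta$. For a state $v$ of $\G$, let $\Gamma(v)$ be
the set of cells $\gamma$ such that $\ob{ask}_\gamma$ leads $v$ to some state. For
each $\gamma\in\Gamma(v)$, fix one output $f_v(\gamma)$ of one such state.

Say that $v$ \emph{agrees} with $x\in\{0,1\}^k$ if $f_v(\gamma)=x_\gamma$ for all
$\gamma\in\Gamma(v)$. A state with $|\Gamma(v)|\ge t$ agrees with at most a $2^{-t}$
fraction of all $x$. So we can fix an $x$ with which no such state agrees. Put
\[
 s_x=\ob{write}\;\ob{flip}^{x_0}\,\ob{shift}\;\ob{flip}^{x_1}\,\ob{shift}\cdots
     \ob{flip}^{x_{k-1}}\,\ob{shift}.
\]
In $\F_t$, this string leads $a_i$ to $(\gamma,x_\gamma)$ when $i\in I_\gamma$, and
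leads $d_i$ to $(\gamma,1-x_\gamma)$ when $i\notin I_\gamma$.

Take $u,u_0,\dots,u_{r-1}$ from Lemma~\ref{lem:coexist}, and let
$K=\reach{\G}{u\,s_x}$. The string $u$ reaches every writer. So
$u\,s_x\in\Lang{\F_t}$ and, by Lemma~\ref{lem:sso}, the only output of $\F_t$ on
$u\,s_x\,\ob{ask}_\gamma$ is $x_\gamma$. Hence every $v\in K$ agrees with $x$, and
therefore has $|\Gamma(v)|<t$.

Consider a pair $(i,\gamma)$ with $i\in I_\gamma$. By
Lemma~\ref{lem:coexist}(a), the string $u_i\,s_x\,\ob{ask}_\gamma$ lies in
$\Lang{\F_t}$, so it has a tracing in $\G$. Let $v$ be the state of that tracing
after $u_i\,s_x$, and charge the pair to $v$. Then $\gamma\in\Gamma(v)$, and $v\in K$
by Lemma~\ref{lem:coexist}(c).

We claim that $i\in I_{\gamma'}$ for every $\gamma'\in\Gamma(v)$. By
Lemma~\ref{lem:coexist}(b), $v$ is also reached by $u'\,s_x$ for some $u'$ that
reaches $d_i$ in $\F_t$. If $i\notin I_{\gamma'}$, the only output of $\F_t$ on
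$u'\,s_x\,\ob{ask}_{\gamma'}$ is $1-x_{\gamma'}$. But $\G$ produces
$f_v(\gamma')=x_{\gamma'}$ on this string, contrary to output simulation. This
proves the claim.

The pairs charged to $v$ therefore lie in
$\bigl(\bigcap_{\gamma'\in\Gamma(v)}I_{\gamma'}\bigr)\times\Gamma(v)$. By
Lemma~\ref{lem:sets} there are at most $w$ of them. There are $kw$ pairs in all, so
$|K|\ge k$.\qed
\end{proof}

\begin{theorem}[one marker can cost exponentially many states]\label{thm:main}
For every $t\ge1$ there is a string single-output filter $\F$ with two observations,
two outputs, at most $15(2184t+6)$ states and marker number $k=768t$, for which the
following holds. Every filter that output simulates $\F$, and uses at most $k-1$
markers on each string in $\Lang{\F}$, has at least $2^t$ states.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:sso} and~\ref{lem:count} give this for $\F_t$, except that $\F_t$ has
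$15$ observations. Give these distinct four-bit codes. Let $\F$ have the states
$(v,\alpha)$, where $v\in V(\F_t)$ and $\alpha$ is one of the $15$ bit strings of
length at most $3$. The output of $(v,\alpha)$ is that of $v$, and the state is
initial if $v$ is initial and $\alpha$ is empty. Each bit is appended to $\alpha$.
When a fourth bit completes a code, the filter follows the corresponding edges of
$\F_t$ and empties $\alpha$. Every nonempty reached set has the form
$\reach{\F_t}{s}\times\{\alpha\}$. So $\F$ is string single-output and has marker
number $k$.

Given an output simulator $\G$ of $\F$, define $\G'$ with the same states, initial
states and outputs. It has a $y$-edge from $v$ to $v'$ when the code of $y$ leads $v$
to $v'$ in $\G$. A string reaches the same states in $\G'$ as its encoding does in
$\G$. So $\G'$ output simulates $\F_t$, and Lemma~\ref{lem:count} applies.\qed
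\end{proof}

By~\eqref{eq:subset}, $2^{O(t)}$ states suffice even with one marker. The theorem is
therefore optimal up to the constant in the exponent.

\subsection{Deterministic inputs, unitary alphabets, and automata}

The main minimization problems of~\cite{commit} take a deterministic input.
Theorem~\ref{thm:main} covers that setting, because determinizing $\F$ does not
change its output simulators. The resulting input has one output at each state, and
its size $D$ lies between $2^t$ and $2^{O(t)}$. With $k$ markers it compresses to a
string single-output filter with $O(\log D)$ states. With $k-1$ markers it needs
$D^{\Omega(1)}$ states.

Neither alphabet can be made smaller. With one output, a single state with loops
simulates every filter. With one observation, every filter contains a deterministic
output simulator. If the language is finite, keep only a longest tracing. Otherwise,
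keep only a tracing that ends the first time it repeats a state.

The bound also carries over to ordinary nondeterministic finite automata (NFAs),
whose marker number is defined in the same way.

\begin{corollary}
For every $t\ge1$ there is an NFA over $17$ letters with $O(t)$ states and marker
number $k=768t$, such that every equivalent NFA with marker number less than $k$ has
at least $2^t-2$ states.
\end{corollary}
\begin{proof}
Make every state of $\F_t$ accepting, and give each leaf $\lambda_\beta$ a loop on a
new letter $\#_\beta$. Turn an equivalent NFA into a filter as follows. Give all its
states output $0$, and add two leaves with outputs $0$ and $1$. Delete the edges
labeled $\ob{ask}$, $\#_0$ or $\#_1$. Then add an $\ob{ask}$-edge from $v$ to the leaf
with output $\beta$ whenever the NFA accepted $\ob{ask}\,\#_\beta$ from $v$.

In a string of $\Lang{\F_t}$, the observation $\ob{ask}$ can only come last. On such
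strings without $\ob{ask}$, the new filter reaches the same states as the NFA and
outputs $0$. On those ending in $\ob{ask}$, it reaches exactly the correct leaf. So it
output simulates $\F_t$, and Lemma~\ref{lem:count} applies.\qed
\end{proof}

\section{Differences between unambiguous and general filters}\label{sec:diff}

The tracings of $\F_t$ merge in the duel and at $\ob{write}$. We now determine the
trade-off when merging is forbidden.

\begin{definition}[unambiguous]
A filter is \emph{unambiguous} if distinct tracings of the same string always end at
distinct states.
\end{definition}

Both examples of Section~\ref{sec:examples} are unambiguous.

\subsection{The exact exponent for unambiguous filters}

\begin{lemma}[upper bound]\label{lem:upper}
Let $\F$ be unambiguous, with $n$ states and marker number at most $k$. Let
$1\le j\le k$ and $h=k-j+1$. Then some filter with at most $\sum_{i=1}^h\binom ni$
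states and marker number at most $j$ has the same language and outputs as $\F$.
\end{lemma}
\begin{proof}
The states of the new filter $\G$ are the nonempty sets of at most $h$ states of $\F$.
The outputs of a set are those of its members. To \emph{split} a nonempty set
$S\subseteq V(\F)$, leave it whole if $|S|\le h$. Otherwise cut it, in some fixed way,
into one part of size $h$ and singletons. The initial states of $\G$ are the parts of
$V_0$. The $y$-successors of $S$ are the parts of its set of $y$-successors in $\F$,
if that set is nonempty.

By induction on $s$, the set $\reach{\G}{s}$ is a partition of $\reach{\F}{s}$. This
is because distinct parts have disjoint sets of successors, by unambiguity. If no set
is cut in some step, the number of parts does not grow. If a set is cut, some part has
size $h$, so there are at most $1+(k-h)=j$ parts. Likewise there are at most $j$ parts
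initially.\qed
\end{proof}

Comparison with determinization would allow the exponent $k/j$, which corresponds to
sharing the registers of $\Reg_{k,m}$ evenly among $j$ markers. The next lemma shows
that the larger exponent $k-j+1$ is necessary.

\begin{lemma}[lower bound]\label{lem:lower}
Let $1\le j\le k$ and $m\ge2$. Every output simulator of $\Reg_{k,m}$ with marker
number at most $j$ has at least $m^{k-j+1}$ states.
\end{lemma}
\begin{proof}
Put $h=k-j+1$, and let $\G$ be an output simulator with fewer than $m^h$ states. Unless
a test is mentioned, all strings in this proof consist of updates, and we consider only
states that they reach. A state of $\G$ \emph{knows} register $i$ if all strings that
reach it leave the same value in that register. It knows a set of registers if it knows
each member. We use three facts.
\begin{description}
\item[(K1)] For all $s$ and $i$, some state in $\reach{\G}{s}$ knows $i$. To see this,
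follow $s$ by the test of register $i$ for its true value, and take the penultimate state
of a tracing. From this state the test produces output $1$. So every string reaching it
leaves that value in register $i$.
\item[(K2)] If an update $(\varphi,\delta)$ leads $v$ to $v'$, and $v'$ knows $i$, then
$v$ knows $\varphi(i)$. This holds because adding $\delta_i$ is injective.
\item[(K3)] For any set $Z$ of $h$ registers, there are values for $Z$ such that no state
reached with those values knows $Z$. Indeed, each state that knows $Z$ accounts for only
one of the $m^h$ choices.
\end{description}

For a set $R$ of registers, an \emph{$R$-string} is a string of updates in which each
$\varphi$ maps $R$ into $R$ and fixes every register outside $R$. We prove the following
statement by induction on $|R|$.
\begin{quote}
Let $R\ne\emptyset$ and $S$ be disjoint sets of registers, and let $s$ be a string.
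Suppose that for every $R$-string $s'$ and every $i\in R$, some state in
$\reach{\G}{ss'}$ knows $S\cup\{i\}$. Then for some $R$-string $s'$, at least $|R|-h+2$
states in $\reach{\G}{ss'}$ each know $S$ and some register of $R$.
\end{quote}
By (K1) it applies to $R=[k]$, $S=\emptyset$ and the empty string. It then gives
$k-h+2=j+1$ markers, which proves the lemma.

If $|R|<h$, at most one state is required, and the hypothesis supplies it. Let
$|R|\ge h$. An $R$-string can set the registers to any values. So by (K3) there are an
$R$-string $s_1$ and a set $Z\subseteq R$ such that no state in $\reach{\G}{ss_1}$ knows
$S\cup Z$. Choose $s_1$ and $Z$ with $|Z|$ least. The hypothesis gives $|Z|\ge2$.

Pick distinct $a,b\in Z$, and put $R'=(R\setminus Z)\cup\{a\}$. Let $y$ be the update that
copies register $a$ to every register of $R'$ and changes nothing else. For any
$R'$-string $s_2$, the set $\reach{\G}{ss_1ys_2}$ has two properties.
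\begin{enumerate}
\item[(i)] For every set $Z'\subseteq R$ of size $|Z|-1$, some member knows $S\cup Z'$.
This follows from minimality, since $s_1ys_2$ is an $R$-string.
\item[(ii)] No member knows both $S\cup(Z\setminus\{a\})$ and a register of $R'$.
Otherwise, following its tracing backward and applying (K2) would give a state in
$\reach{\G}{ss_1}$ that knows $S\cup Z$.
\end{enumerate}

By (i), the induction hypothesis applies to $R'$, the set $S'=S\cup(Z\setminus\{a,b\})$
and the string $ss_1y$. It gives an $R'$-string $s_2$ and at least $|R'|-h+2$ states in
$\reach{\G}{ss_1ys_2}$, each of which knows $S'$ and a register of $R'$. By (ii), none of
these knows $b$.

For each $z\in Z\setminus\{b\}$, property (i) gives a state in the same reached set that
knows $S\cup(Z\setminus\{z\})$. By (ii), it does not know $z$. These $|Z|-1$ states are
therefore distinct. They all know $b$, so they also differ from the earlier ones. In total
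we have at least $|R'|-h+2+|Z|-1=|R|-h+2$ states, and each knows $S$ and a register of
$R$.\qed
\end{proof}

\begin{theorem}[unambiguous filters]\label{thm:unamb}
Fix $1\le j\le k$, and consider unambiguous string single-output filters with at most $n$
states and marker number at most $k$, over arbitrary finite alphabets. In the worst case,
a smallest output simulator with marker number at most $j$ has $\Theta(n^{k-j+1})$ states.
This holds whether or not the simulator is required to be string single-output.
\end{theorem}
\begin{proof}
The filter in Lemma~\ref{lem:upper} has the same language and outputs as the given one, so
it is string single-output. For the lower bound, apply Lemma~\ref{lem:lower} with
$m=\lfloor(n-2)/k\rfloor$.\qed
\end{proof}

\subsection{Aside: controllers that discard markers}\label{sec:prune}

Theorem~\ref{thm:main} concerns the execution scheme of~\cite{commit}, in which every
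matching edge is followed. Suppose instead that a controller sees all its markers and
chooses which successors to keep, as in~\cite{kuperberg}. Then one of $k\ge2$ markers can
be saved with $O(n^2)$ states.

To see this, take as states the sets of one or two original states. Allow a $y$-edge from
$S$ to $S'$ whenever $S'$ consists of $y$-successors of members of $S$. The original
controller keeps at most $k$ states, and the new one covers them by at most $k-1$ sets,
starting with subsets of $V_0$. If $k$ states are to be kept after an observation, two of
them are successors of the same set. Those two can share a marker. So the exponential cost
needs both merging tracings and the rule that all edges are followed.

\section{Summary and Conclusion}

Output commitment lets a controller run a nondeterministic filter by advancing markers. We
have shown that the resulting compression cannot, in general, be traded gradually against
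the number of markers. With two observations and two outputs, a budget that is one marker
short can raise the number of states from $n$ to $2^{\Omega(n)}$. For unambiguous filters
with a fixed number of markers and unrestricted alphabets, each marker removed multiplies
the worst-case size by $\Theta(n)$.

Our exponential bound has a small constant in its exponent, and its marker number is linear
in $n$. We have not determined the best constant. Nor have we determined the cost of
removing one marker from a general string single-output filter when $k\ge3$ is fixed. By
Theorem~\ref{thm:unamb} and~\eqref{eq:subset}, that cost lies between $\Omega(n^2)$ and
$O(n^k)$.

\end{document}
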